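# Gibbs Sampling from Partial Preferences Relaxes in Size Times Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2019) complete a partial order to a Plackett-Luce ranking by Gibbs sampling the latent utilities. We ask what can make this sampler slow. If there are $m$ alternatives and the longest chain has $h$ of them, we prove that the relaxation time is at most $200mh$ sweeps, for every partial order and every parameter. The order $mh$ is attained for all $2\le h\le m$. From an explicit starting point, $O(mh\log^3(m/\epsilon))$ sweeps give a ranking within total variation distance $\epsilon$ of the target. In contrast, no parameter-free bound holds for any random utility model with symmetric noise of full support, even with two alternatives.

## Introduction

To fit a Plackett-Luce model (PL) to partial orders, one can repeatedly sample full rankings consistent with the data. Liu et al. (2019) gave two samplers for this step. For the first, GRIM-MCMC, they state a mixing time of $O(\eta^{m}\ln\epsilon^{-1})$ on layered preferences, where $\eta$ is the ratio of the largest parameter to the smallest. The second is a Gibbs sampler on the latent utilities. It did better in their experiments, but they left its mixing time open.

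There are two reasons to fear that it is slow. First, the current parameter may strongly contradict the observed order, as is routine when learning a mixture. The utilities are then pressed against the constraints. Second, an alternative that is compared with many others has little room to move. This leads to our question: *Is the Gibbs sampler slowed by disagreement with the data, by the number of comparisons, or by something else?*

**Our Contributions.** For a given number of alternatives, the worst case is governed by the height $h$ of the partial order.

- **Theorem 1** bounds the relaxation time by $200mh$ sweeps, regardless of the parameter and the number of comparisons. For layered preferences, $h$ is the number of layers.
- **Theorem 2** gives the same bound, up to logarithms, for the distribution of the output ranking from a cold start.
- **Theorem 3** gives lower bounds of order $mh$ for both statements.
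- **Theorem 4** shows that disagreement does slow the sampler under every symmetric noise of full support, including Gaussian and logistic noise.

The main new step is Lemma 1.2. A sweep can imitate a long move that displaces a whole chain of alternatives, provided that it also rescales all coordinates slightly and randomly. The rescaling keeps every intermediate density within a constant factor of equilibrium.

**Related Work.** The sampler extends that of Azari Soufiani, Parkes, and Xia (2012). With equal parameters it is equivalent to the Gibbs sampler on the order polytope. Randall and Winkler (2005) and Caputo, Labbé, and Lacoin (2020) analyzed that chain for a total order, where the relaxation time is of order $m^2$ sweeps. Huber (2014) treated height two with boundedly many comparisons per element.

For a convex body with inradius $r$ and Poincaré constant $C_P$, Kook and Vempala (2026) bound the random-scan relaxation time by $O(m^3C_P/r^2)$ updates. An order polytope has $r=O(1/h)$ and $C_P\ge1/12$, so this gives at best $O(m^2h^2)$ sweeps. Bounds for smooth, strongly log-concave targets (Ascolani, Lavenant, and Zanella 2024) do not apply to our target.

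The closest work in technique is Wang (2026). It proves optimal mixing for the random-to-random shuffle of Ayyer, Schilling, and Thiéry (2017) on uniform linear extensions, by applying optimal transport along the promotion paths of Schützenberger (1972). Our slides are those paths, and Lemma 1.1 adapts Wang's argument to unequal weights. Our subject is the Gibbs sampler itself, and we do not claim that it is faster than that shuffle. Comparison of chains through paths (Diaconis and Saloff-Coste 1993) and shrinking a convex set by $1-O(1/m)$ are standard devices.

## Preliminaries

Let $V$ be a strict partial order on $\{1,\dots,m\}$, $m\ge2$, where $i\succ j$ means that $i$ is preferred to $j$. The *level* of $j$ is the largest size of a chain whose least preferred element is $j$. The levels $C_1,\dots,C_h$ are antichains, and $h$ is the *height* of $V$.

Under PL with parameter $\theta\in(0,\infty)^m$, the utilities $u_j$ are independent Gumbel variables (Yellott 1977). Equivalently, the $x_j=e^{-u_j}$ are independent exponentials of rates $\theta_j$, ranked in increasing order. Conditioned on $V$, the vector $x$ has density
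$$\pi(x)\propto e^{-T(x)},\qquad T(x)=\theta\cdot x,$$
on the cone $\Omega=\{x\in(0,\infty)^m: x_i<x_j\text{ whenever }i\succ j\}$. We use the same formula for $\pi$ on $\partial\Omega$. By homogeneity, $T$ has the Gamma$(m,1)$ distribution. Expectations, variances and $L^2$ norms $\|\cdot\|$ of functions on $\Omega$ refer to $\pi$.

**Definition 1 (Gibbs sampler).** An *update* of $j$ redraws $x_j$ from the density proportional to $e^{-\theta_jz}$ on $(\max_{i\succ j}x_i,\ \min_{j\succ k}x_k)$, where $\max\emptyset=0$ and $\min\emptyset=\infty$. A *sweep* updates every alternative once, following a linear extension of $V$ from best to worst.

This is an iteration of Algorithm 4 of Liu et al. (2019), with the scan order specified. Let $P_j$ be conditional expectation given all coordinates but $x_j$. Let $\Pi_r$ be conditional expectation given the coordinates outside $C_r$.

Updates of incomparable alternatives commute, and any two linear extensions differ by swaps of adjacent incomparable alternatives. Hence a sweep sends a density $F$ with respect to $\pi$ to
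$$SF=\Pi_h\cdots\Pi_1F.$$
The *relaxation time* $\tau$ is the least number such that $\operatorname{Var}Sf\le(1-1/\tau)\operatorname{Var}f$ for all $f\in L^2(\pi)$.

For a density $F$ let $\operatorname{Ent}F=\mathbb E[F\ln F]$. For $a,b>0$ put
$$D(a\|b)=a\ln(a/b)-a+b,\qquad \operatorname{Hel}(a,b)=(\sqrt a-\sqrt b)^2.$$
We use the elementary facts $D(a\|b)=\max_{z>0}[a\ln z-(z-1)b]$ and
$$\operatorname{Hel}(a,b)\le D(a\|b)\le\big(2+\ln^+(a/b)\big)\operatorname{Hel}(a,b).\tag{1}$$

## Relaxation Time of the Gibbs Sampler

### Slides

**Definition 2 (Slide).** Let $x\in\Omega$ have distinct coordinates, and let $t>x_i$. Raise coordinate $i$ continuously. Whenever the moving coordinate meets that of an alternative below it in $V$, the first stops and the second moves on. End when the moving coordinate equals $t$. Call the result $x^{i,t}$ and the last mover $k=k(x,i,t)$.

**Example 1.** Let $V=\{1\succ3\}$ and $x=(1,2,3)$. In the slide with $i=1$ and $t=4$, coordinate 1 passes coordinate 2 and stops at the value 3. Coordinate 3 then moves, so $x^{1,4}=(3,2,4)$ and $k=3$.

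A *reverse slide* lowers a coordinate and hands over to preferred alternatives. When $i$ hands over to $j$ in a slide, coordinate $i$ becomes and remains the largest among the alternatives preferred to $j$. So the reverse slide retraces the slide, and symmetrically.

Thus, up to null sets, $(x,i,t)\mapsto(x^{i,t},k,x_i)$ is a bijection onto $\{(y,k,s):y\in\Omega,\ 0<s<y_k\}$. For a fixed sequence of movers it permutes the $m+1$ real coordinates. Therefore
$$\sum_i\int_\Omega\int_{x_i}^\infty\varphi(x^{i,t},k,x_i)\,dt\,dx=\sum_k\int_\Omega\int_0^{y_k}\varphi(y,k,s)\,ds\,dy.\tag{2}$$

For $c\in(0,\infty)^m$ define
$$Q_i^cF(x)=\int_{x_i}^\infty F(x^{i,t})\,c_k\,\frac{\pi(x^{i,t})}{\pi(x)}\,dt,\qquad Q_i=Q_i^\theta .$$
Since $\frac{d}{dt}T(x^{i,t})=\theta_k$, the operator $Q_i$ is a Markov kernel. It slides until $T$ has grown by an independent standard exponential. By (2),
$$\sum_i\mathbb E\,Q_i^cF=\mathbb E[F\;c\cdot x].\tag{3}$$

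Throughout, $X\sim\pi$, the index $I$ is uniform and independent of $X$, and $X'\sim Q_I(X,\cdot)$. By (3), $X'$ has density $T\pi/m$. We also let $\lambda=e^{-\xi}$, where $\xi$ is uniform on $(0,1/m)$ and independent of everything else.

### The Upper Bound

**Theorem 1.** *For every $V$ and $\theta$, we have $\tau\le200mh$. Moreover, every $f\in L^2(\pi)$ satisfies*
$$\operatorname{Var}f\le800mh\sum_j\|f-P_jf\|^2 .$$

The second statement bounds the relaxation time of the random scan by $800m^2h$ single updates.

*Proof:* We first show that slides control entropy, and then that a sweep imitates a slide.

**Lemma 1.1.** *If $F$ is a bounded positive density and $c\ge\theta$ coordinatewise, then*
$$\operatorname{Ent}F\le\sum_i\mathbb E\,D(F\|Q_i^cF)+\mathbb E[(c-\theta)\cdot x].$$

*Proof:* By Brenier (1991), there is a convex $\psi$ on $\Omega$ whose gradient $M$ pushes $F\pi$ to $\pi$. By McCann (1997, Theorem 4.4), its almost-everywhere Hessian $A$ satisfies $F(x)\pi(x)=\pi(M(x))\det A(x)$ almost everywhere. Hadamard's inequality gives
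$$\ln F\le\sum_i\ln A_{ii}-\theta\cdot(M-x).$$
The variational formula for $D$ then gives
$$F\ln F\le\sum_i\big[D(F\|Q^c_iF)+(A_{ii}-1)Q_i^cF\big]-F\,\theta\cdot(M-x).\tag{4}$$

Given $(y,k)$, let $x(s)$ and $i(s)$ be the state and the mover when the reverse slide reaches the value $s$. We claim that for almost every $y$,
$$M_k(y)\ge\int_0^{y_k}A_{i(s)i(s)}(x(s))\,ds.\tag{5}$$

Let $\chi$ be a smooth probability density with compact support in $\Omega$, and put $\psi_a(x)=\int\psi(x+az)\chi(z)\,dz$ for $a>0$. Since $\overline\Omega+\Omega\subseteq\Omega$, this function is smooth and convex on $\overline\Omega$. Its gradient is an average of values of $M$, so it lies in $\overline\Omega$.

Follow the slope $\partial_{i(s)}\psi_a(x(s))$ as $s$ increases from $0$ to $y_k$. It starts nonnegative. Between handovers its derivative is $\partial^2_{i(s)}\psi_a$. At a handover from $i$ to $j$ we have $i\succ j$, so $\partial_i\psi_a\le\partial_j\psi_a$ and the slope does not drop. This proves (5) for $\psi_a$.

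The distributional Hessian of $\psi$ dominates $A\,dx$. So at Lebesgue points, $\nabla\psi_a\to M$ and $\liminf\partial_i^2\psi_a\ge A_{ii}$ as $a\to0$. By (2), for almost every $y$, the point $x(s)$ is a Lebesgue point for almost every $s$. Fatou's lemma gives (5).

Subtract $y_k$ from both sides of (5), multiply by $c_kF(y)\pi(y)$, sum over $k$ and integrate. By (2),
$$\sum_i\mathbb E[(A_{ii}-1)Q_i^cF]\le\mathbb E[F\,c\cdot(M-x)]<\infty.$$
Now integrate (4). The terms other than the divergences total at most $\mathbb E[F(c-\theta)\cdot(M-x)]$. This is at most $\mathbb E[F(c-\theta)\cdot M]=\mathbb E[(c-\theta)\cdot x]$. $\square$

**Lemma 1.2.** *Let $g=g_0,g_1,\dots,g_h\in L^2(\pi)$, where for $r\ge1$ the function $g_r$ depends only on the coordinates outside $C_r$. Put $B=\sum_{r=1}^h\|g_r-g_{r-1}\|$. Then*
$$\|g(\lambda X')-g(X)\|_{L^2}\le6B,\qquad\|g(\lambda X)-g(X)\|_{L^2}\le4B.$$

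*Proof:* Let $Z_r$ agree with $\lambda X'$ on $J=C_1\cup\dots\cup C_r$ and with $X$ elsewhere. Then $Z_0=X$ and $Z_h=\lambda X'$, and $Z_{r-1},Z_r$ differ only on $C_r$. In Example 1 the sequence is
$$(1,2,3),\quad(3\lambda,2\lambda,3),\quad(3\lambda,2\lambda,4\lambda).$$
If $i\succ j$ then $X'_i\le X_j$, so $Z_r\in\Omega$. We show that $Z_r$ has density at most $3e\,\pi$.

Let $W$ agree with $X'$ on $J$ and with $X$ elsewhere. Then $Z_r$ arises from $W$ by multiplying the coordinates in $J$ by $e^{-\xi}$. Write $T_J(z)=\sum_{j\in J}\theta_jz_j$. If this operation sends $y$ to $z$, then
$$\pi(y)=\pi(z)\exp\big(-(e^\xi-1)T_J(z)\big)\le\pi(z).$$
Also $e^{\xi|J|}\le e$. The levels of successive movers increase, so there are three cases.

*Case 1: no mover is in $J$.* Then $W=X$. This case contributes at most $e\,\pi(z)$ to the density of $Z_r$.

*Case 2: all movers are in $J$.* Then $W=X'$. By (2), this event gives $W$ the sub-density $T_J(y)\pi(y)/m$. Its contribution is
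$$\pi(z)\int_0^{1/m}e^{\xi|J|}\,e^\xi T_J(z)\exp\big(-(e^\xi-1)T_J(z)\big)\,d\xi\le e\,\pi(z).$$

*Case 3: some $a\in J$ hands over to some $b\notin J$.* Then $W$ is the state $y$ at that handover, and almost surely its only tie is $y_a=y_b$. Parametrize such states by $y_{-a}$, the coordinates other than $a$.

A slide from $(x,i)$ whose path contains $y$ gets that far with probability $\pi(y)/\pi(x)$. The reverse slide recovers $(x,i)$ from $y$ and $s=x_i\in(0,y_b)$, and $x\mapsto(y_{-a},s)$ is piecewise a permutation of coordinates. Integrating out $s$ shows that $W$ has sub-density at most $y_b\pi(y)/m$ with respect to $dy_{-a}$.

Since $z_a=e^{-\xi}y_b$, the map $(y_{-a},\xi)\mapsto z$ has Jacobian $y_be^{-\xi|J|}$. Furthermore $z$ determines $(a,b,y,\xi)$, because
$$e^{-\xi}=\max\{z_i/z_j: i\in J,\ j\notin J,\ i\succ j\}$$
and the maximum is attained only at $(a,b)$. As $\xi$ has density $m$, all pairs $(a,b)$ together contribute at most
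$$\frac{y_b\pi(y)}m\cdot m\cdot\frac{e^{\xi|J|}}{y_b}\le e\,\pi(z).$$

So every $Z_r$ has density at most $3e\,\pi\le9\pi$. Since $g_r(Z_r)=g_r(Z_{r-1})$,
$$g(Z_h)-g(Z_0)=(g_0-g_h)(Z_h)+\sum_{r=1}^h(g_r-g_{r-1})(Z_{r-1}).$$
The right side has norm at most $3B+3B$. For the second inequality, replace $X'$ by $X$. Only Case 1 occurs, and the bound becomes $2\sqrt e\,B\le4B$. $\square$

To finish, it suffices to treat bounded $f$. Apply Lemma 1.1 with $c=\theta$ and $F=1+a(f-\mathbb Ef)$, and compare terms of order $a^2$ as $a\to0$. This gives
$$\operatorname{Var}f\le\sum_i\|f-Q_if\|^2\le m\,\mathbb E\big(f(X')-f(X)\big)^2 .$$
Apply this inequality to $f(\lambda\,\cdot)$ for each fixed $\lambda$, and average over $\lambda$. For any sequence as in Lemma 1.2 with $g_0=f$, we get
$$\sqrt{\operatorname{Var}f}\le\|f(X)-f(\lambda X)\|_{L^2}+\sqrt m\,\|f(\lambda X')-f(\lambda X)\|_{L^2}\le14\sqrt m\,B .$$

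First take $g_r=\Pi_rg_{r-1}$. Cauchy-Schwarz and Pythagoras give $B^2\le h(\operatorname{Var}f-\operatorname{Var}Sf)$, so $\tau\le196mh$.

Next take $g_r=\Pi_rf$. Then
$$B^2\le4h\sum_r\|f-\Pi_rf\|^2\le4h\sum_j\|f-P_jf\|^2,$$
where the last step holds because $\Pi_r$ is the product of the commuting projections $P_j$, $j\in C_r$. This proves the second statement. $\square$

## Mixing of the Ranking from a Cold Start

Deducing a cold-start bound from Theorem 1 alone would lose a polynomial factor in $m$. We use entropy to avoid this loss. Define
$$w_j=\theta_j+\sum_{k:\,j\succ k}\theta_k,\qquad x_j^*=1/w_j,$$
$$d(x,y)=\max_j|\ln(x_j/y_j)|,\qquad\rho(x)=d(x,x^*).$$
Then $x^*\in\Omega$ and $T(x^*)\le m$. Also $w\cdot x\le mT(x)$ on $\Omega$, so $\mathbb E[w\cdot x]\le m^2$.

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $x^0\in\Omega$, and put $\Lambda=\ln(m/\epsilon)+\rho(x^0)+T(x^0)/m$. After $O(mh\Lambda^3)$ sweeps from $x^0$, the ranking is within total variation distance $\epsilon$ of PL conditioned on $V$. In particular, $O(mh\log^3(m/\epsilon))$ sweeps suffice from the utilities $u_j=\ln w_j$. The constants are absolute.*

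*Proof:* We replace $x^0$ by a concentrated density whose regularity the sampler preserves. Call $F$ *$p$-regular* if $\ln F$ is $p$-Lipschitz for $d$. The first lemma is an instance of the standard nonexpansiveness of monotone subhomogeneous maps in Thompson's metric $d$.

**Lemma 2.1.** *Two copies of the sampler can be coupled so that their distance $d$ never increases. Consequently each $P_j$ preserves $p$-regularity.*

*Proof:* Let $q(l,u,\vartheta)$ be a fixed quantile of the density proportional to $e^{-\vartheta z}$ on $(l,u)$. It is nondecreasing in $l$ and $u$, and nonincreasing in $\vartheta$. For $a\ge1$,
$$q(al,au,\vartheta)\le q(al,au,\vartheta/a)=a\,q(l,u,\vartheta).$$
So using the same quantile in both copies preserves the relations $y\le ax$ and $x\le ay$. $\square$

**Lemma 2.2.** *Under $\pi$, we have $\Pr(\rho>r)\le2m^2e^{-r}$. For $0<r\le1$, the probability that $|\ln(x_i/x_j)|\le r$ for some $i\ne j$ is at most $m^2r$.*

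*Proof:* Consider lines in the direction of the indicator of $\{j\}\cup\{k:j\succ k\}$. Each line that meets $\Omega$ meets it in a half-line, on which $\pi$ is exponential with rate $w_j$. Hence $\Pr(w_jx_j\le s)\le s$. A union bound, together with Markov's inequality for $w\cdot x$, gives the first claim.

Given the ranking, the spacings of the sorted coordinates are $E_k/s_k$. Here the $E_k$ are independent standard exponentials, and $s_k$ is the total parameter in positions $k,\dots,m$, which decreases in $k$. So $x_{(k+1)}\le e^rx_{(k)}$ implies $E_{k+1}\le(e^r-1)(E_1+\dots+E_k)$. This event has probability at most $2rk$. Summing over $k$ gives the second claim. $\square$

Let $L=K\Lambda$ for a large absolute constant $K$, and put $p=e^L$ and $\delta=1/p$. The implicit constants below do not depend on $K$.

*The initial density.* Let $F_0=e^{-p\,d(x^0,\cdot)}/Z$, with $Z$ the normalizing constant, and let $F_n=S^nF_0$. Every $F_n$ is $p$-regular by Lemma 2.1.

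The set $\{y\in\Omega:w\cdot y\le2m^2\}$ has probability at least $1/2$. Put $s=e^{-\rho(x^0)}/(2m^2p)$. For $y$ in this set,
$$d(x^0,x^0+sy)\le1/p,\qquad\pi(x^0+sy)\ge e^{-T(x^0)}\pi(y).$$
Thus $Z\ge s^me^{-T(x^0)}/(2e)$. So there is $G=O(mL)$, with $G\ge mL$, such that $1/Z\le e^G$ and hence $F_n\le e^G$ for all $n$. Since $\operatorname{Ent}F_0\ge0$,
$$\mathbb E[F_0\,d(x^0,\cdot)]\le G/p.\tag{6}$$
Since $\mathbb Ee^{T/2}=2^m$,
$$e^G\,\mathbb E[T;\,T>12G]\le4\cdot2^me^{-2G}\le\delta.\tag{7}$$

Couple $X_n\sim F_n\pi$ to a stationary copy $Y_n$ by Lemma 2.1. Then $\rho(X_n)\le\rho(Y_n)+\rho(Y_0)+\rho(X_0)$. As $F_0$ is a decreasing function of $d(x^0,\cdot)$, the variable $\rho(X_0)$ is stochastically at most $2\rho(x^0)+\rho(Y_0)$. Lemma 2.2 gives
$$\Pr(\rho(X_n)>r)\le6m^2e^{(2\rho(x^0)-r)/3}.$$
Integrating over $r>L$,
$$m\,\mathbb E[F_n(\rho-L)_+]\le18e^{3\Lambda}\delta^{1/3}.\tag{8}$$

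*From entropy to Hellinger distance.* Fix $F=F_n$ and take $c=\theta+\delta w$. Fix $x$ and $i$, and put $\gamma=\delta e^{-\rho(x)}$ and $v(t)=T(x^{i,t})-T(x)$. For $x_i<t<e^{1/p}x_i$, regularity gives $F(x^{i,t})\ge F(x)/e$. Also $c_k\ge v'(t)+\gamma/t$, because $x_k\le t$. Therefore
$$Q_i^cF(x)\ge\frac{F(x)}e\int_{x_i}^{e^{1/p}x_i}\Big(v'+\frac\gamma t\Big)e^{-v-\gamma\ln(t/x_i)}\,dt\ge\frac{F(x)}{e}\big(1-e^{-\gamma/p}\big)\ge\frac{\gamma F(x)}{6p}.$$
So $\ln(F/Q_i^cF)\le3L+2+(\rho-L)_+$. Using (1), and $\operatorname{Hel}(a,b)\le a$ for $b\le a$, we get
$$D(F\|Q_i^cF)\le(3L+4)\operatorname{Hel}(F,Q_i^cF)+F(\rho-L)_+ .$$
Moreover,
$$\operatorname{Hel}(F,Q_i^cF)\le2\operatorname{Hel}(F,Q_iF)+2(Q_i^cF-Q_iF).$$
By (3) and (7),
$$\sum_i\mathbb E[Q_i^cF-Q_iF]=\delta\,\mathbb E[F\,w\cdot x]\le\delta m(12G+1).$$
Put $g=\sqrt F$. Lemma 1.1, the bound (8) and convexity of $\operatorname{Hel}(a,\cdot)$ now give
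$$\operatorname{Ent}F\le O(L)\,m\,\mathbb E\big(g(X')-g(X)\big)^2+O(e^{3\Lambda}\delta^{1/3}).\tag{9}$$

*From slides to a sweep.* Apply Lemma 1.2 with $g_r=(\Pi_r\cdots\Pi_1F)^{1/2}$. The entropy lost at level $r$ is $\mathbb E\,D(g_{r-1}^2\|g_r^2)$, so (1) gives
$$B^2\le h(\operatorname{Ent}F-\operatorname{Ent}SF).$$
Since $X'$ has density $T\pi/m$, Lemma 1.2 and (7) give
$$m\,\mathbb E\big(g(X')-g(\lambda X')\big)^2=\mathbb E\big[T(X)\big(g(X)-g(\lambda X)\big)^2\big]\le192GB^2+\delta.$$
Lemma 1.2 also gives $m\,\mathbb E(g(\lambda X')-g(X))^2\le36mB^2$. Hence (9) becomes
$$\operatorname{Ent}F_n\le N(\operatorname{Ent}F_n-\operatorname{Ent}F_{n+1})+\beta,$$
with $1\le N=O(mhL^2)$ and $\delta\le\beta=O(e^{3\Lambda}\delta^{1/3})$.

It follows that $\operatorname{Ent}F_n\le\beta+Ge^{-n/N}$, which is at most $2\beta$ after $O(mhL^3)$ sweeps. By Pinsker's inequality, $X_n$ is then within $\sqrt\beta$ of $\pi$ in total variation.

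*Returning to $x^0$.* Couple the chain from $x^0$ with $X_n$ by Lemma 2.1, and let $r=\sqrt{G/p}$. By (6), their distance exceeds $r$ with probability at most $r$. Otherwise their rankings agree, unless two coordinates of $X_n$ have logarithms within $2r$ of each other. By Lemma 2.2 the total error is at most $r+2m^2r+2\sqrt\beta$. For $K$ large enough this is at most $e^{-\Lambda}\le\epsilon$. $\square$

## Lower Bounds

Put $\mathcal E(f)=\sum_r\|f-\Pi_rf\|^2$. Any orthogonal projection $\Pi$ satisfies $\|f-\Pi g\|^2\le\|f-\Pi f\|^2+\|f-g\|^2$. By induction,
$$\|f-S^nf\|^2\le n\,\mathcal E(f).\tag{10}$$
The same holds for the adjoint $S^*$, which is the transition operator of a sweep. Taking $n=\lfloor\operatorname{Var}f/(4\mathcal E(f))\rfloor$ gives $\operatorname{Var}S^nf\ge\frac14\operatorname{Var}f$. Since also $\tau\ge1$, we obtain $\tau=\Omega(\operatorname{Var}f/\mathcal E(f))$.

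### Layered Preferences

**Theorem 3.** *There is an absolute $c>0$ such that the following hold with all parameters equal.*

1. *For all $2\le h\le m$, some layered preference with $h$ layers has $\tau\ge cmh$.*
2. *For all $2\le h\le m/2$, there is a partial order of height $h$ with the following property. For each $1\le n\le cmh$, some start $x^0$ with $\rho(x^0)+T(x^0)/m=O(\log m)$ leaves the ranking after $n$ sweeps at total variation distance at least $c$ from its target.*

*Proof:* Take $\theta_j=1$ and $v_j=1-e^{-x_j}$. Under $\pi$, the sorted values $v_{(k)}$ are uniform order statistics.

Let the first layer have $a=\lfloor(m-h)/2\rfloor+1$ alternatives and the next $h-2$ layers one each. Put the rest in the last layer, and define
$$f=\sum_{k=a}^{a+h-1}v_{(k)} .$$
Each layer holds exactly one term of $f$, and that term has an adjacent order statistic outside the layer. So $\|f-\Pi_rf\|^2$ is at most the second moment of a uniform spacing. Thus $\mathcal E(f)\le2h/m^2$.

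For $k\le l$,
$$\operatorname{Cov}(v_{(k)},v_{(l)})=\frac{k(m+1-l)}{(m+1)^2(m+2)}.$$
The $h$ ranks in $f$ are central, so $\sigma^2:=\operatorname{Var}f=\Omega(h^2/m)$. This proves part 1.

For part 2, use the same construction on $\lceil m/2\rceil$ alternatives and leave the others uncompared. Define $\phi$ by replacing each term of $f$ with the fraction of uncompared alternatives ranked ahead of the corresponding alternative. Then $\phi$ depends only on the ranking. Center $f$ and $\phi$ by their common mean.

Every sweep makes the uncompared values fresh independent uniforms. Hence $\operatorname{Var}\phi\le\sigma^2+O(h^2/m)=O(\sigma^2)$. Also, if $\nu_x$ is the law of the ranking after $n$ sweeps from $x$, then $\nu_x(\phi)=(S^*)^nf(x)$.

The function $f$ is affine in a log-concave random vector, so $\mathbb Ef^4=O(\sigma^4)$ (Borell 1974). By the Paley-Zygmund inequality, $|f|\ge\sigma/2$ with probability $\Omega(1)$. For small $c$, Markov's inequality, (10) and Lemma 2.2 therefore give a point $x$ with
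$$|\nu_x(\phi)|\ge\sigma/4,\qquad\nu_x(\phi^2)=O(\sigma^2),\qquad\rho(x)+T(x)/m=O(\log m).$$
Let $\nu$ be the target law of the ranking. Cauchy-Schwarz gives
$$\nu_x(\phi)^2\le2\,d_{\rm TV}(\nu_x,\nu)\big(\nu_x(\phi^2)+\nu(\phi^2)\big),$$
so $d_{\rm TV}(\nu_x,\nu)=\Omega(1)$. $\square$

### Other Random Utility Models

Liu et al. (2019) point out that their sampler can be run for any random utility model. The parameter-free guarantee does not carry over.

**Theorem 4.** *Suppose each utility is a location parameter plus independent noise with a fixed density that is symmetric and everywhere positive. For $m=2$ and $V=\{1\succ2\}$, the relaxation time of the Gibbs sampler is unbounded as the locations vary.*

*Proof:* By symmetry we may write $u_1=-a+\zeta_1$ and $u_2=a-\zeta_2$, where $a>0$ and $\zeta_1,\zeta_2$ are independent copies of the noise. Conditioned on $V$, the event $u_1>0>u_2$ has probability
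$$q(a)=\Pr\big(\min(\zeta_1,\zeta_2)>a\ \big|\ \zeta_1+\zeta_2>2a\big).$$
Feldheim and Feldheim (2021, Theorem 1) prove that this quantity has $\liminf$ zero as $a\to\infty$ for any two independent, nonnegative, unbounded variables. Conditioning $\zeta_1,\zeta_2$ to be positive can only increase $q(a)$. So $\liminf q(a)=0$ here too.

Let $f=\mathbf 1\{u_2>0\}$. The symmetry $(u_1,u_2)\mapsto(-u_2,-u_1)$ gives $\operatorname{Var}f=(1-q^2)/4$. We have $\Pi_1f=f$ and
$$\|f-\Pi_2f\|^2\le\|f-\mathbf 1\{u_1>0\}\|^2=q.$$
Inequality (10) uses only projections, so it applies here and gives $\tau=\Omega((1-q^2)/q)$. $\square$

## Conclusions and Future Work

Under PL, the worst-case relaxation time of the Gibbs sampler over partial orders of size $m$ and height $h\ge2$ is $\Theta(mh)$ sweeps. Neither dense comparisons nor a badly fitting parameter can push it higher.

Three questions remain open. We have not determined the correct power of the logarithm in Theorem 2. Our deterministic scans follow a linear extension, and we do not know whether every scan order achieves $O(mh)$. Finally, Theorem 4 leaves open which asymmetric noise laws other than the Gumbel law give parameter-free bounds.

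## References

- Ascolani, F.; Lavenant, H.; and Zanella, G. 2024. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- Ayyer, A.; Schilling, A.; and Thiéry, N. M. 2017. Spectral gap for random-to-random shuffling on linear extensions. *Experimental Mathematics* 26.
- Azari Soufiani, H.; Parkes, D. C.; and Xia, L. 2012. Random utility theory for social choice. In *NIPS*.
- Borell, C. 1974. Convex measures on locally convex spaces. *Arkiv för Matematik* 12.
- Brenier, Y. 1991. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* 44.
- Caputo, P.; Labbé, C.; and Lacoin, H. 2020. Mixing time of the adjacent walk on the simplex. *Annals of Probability* 48.
- Diaconis, P., and Saloff-Coste, L. 1993. Comparison theorems for reversible Markov chains. *Annals of Applied Probability* 3.
- Feldheim, N. D., and Feldheim, O. N. 2021. Mean and minimum of independent random variables. *Israel Journal of Mathematics*. arXiv:1609.03004.
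- Huber, M. 2014. Near-linear time simulation of linear extensions of a height-2 poset with bounded interaction. *Chicago Journal of Theoretical Computer Science*.
- Kook, Y., and Vempala, S. S. 2026. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878.
- Liu, A.; Zhao, Z.; Liao, C.; Lu, P.; and Xia, L. 2019. Learning Plackett-Luce mixtures from partial preferences. In *AAAI*.
- McCann, R. J. 1997. A convexity principle for interacting gases. *Advances in Mathematics* 128.
- Randall, D., and Winkler, P. 2005. Mixing points on an interval. In *ANALCO*.
- Schützenberger, M.-P. 1972. Promotion des morphismes d'ensembles ordonnés. *Discrete Mathematics* 2.
- Wang, H. 2026. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829.
- Yellott, J. I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15.
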